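# Shifted Backup Control Barrier Functions: Feasible Safety Filters with Second-Order Volume Loss Under Small Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter acting on a state estimate must respect input bounds and allow for the error of that estimate. Output feedback backup control barrier functions do so by surrounding the predicted backup flow with an uncertainty envelope. Their quadratic program may become infeasible, and for an error bound $\delta$ the envelope can discard usable initial estimates of volume proportional to $\delta$. We instead evaluate the backup controller at a deliberately shifted estimate and tighten the predicted constraints in pairs. We assume twice continuously differentiable data with uniform bounds, a strictly invariant backup set, and errors below an explicit threshold. The resulting program is feasible at every estimate, and it keeps the true state safe from a computable set of initial estimates. On compact regions where a constraint qualification holds, this set contains all but a volume $O(\delta^2)$ of the estimates whose error ball lies in the perfect-information invariant set. For a suitable shift, the same holds for the estimates certified by envelopes. An example shows that no output feedback controller can improve the exponent two in general.

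*Keywords:* Nonlinear Control, Safety-Critical Control, Output Feedback

## 1. Introduction

Autonomous systems must stay safe with limited actuators and imperfect sensors. Control barrier functions (CBFs) [1] enforce safety by filtering a primary controller. Backup CBFs [2, 3] keep the filter feasible under input bounds by predicting the motion under a known backup controller. Both assume that the state is known. When it is only estimated, one needs to know whether the filter stays feasible and how much of the safe set is lost.

Deterministic treatments of estimation error fall into two groups. The first strengthens a given barrier inequality, using Lipschitz bounds [4, 5], observer error bounds [6], additional robustness terms [7], or duality over the set of possible states [8]. Safety follows when the strengthened inequality has a solution, which input bounds may prevent. Recursive CBFs [9] guarantee feasibility for errors of any size, but for a class of single-input systems without input bounds. The second group propagates the uncertainty through the dynamics and shrinks the constraints accordingly, as in tube-based predictive control [10] and invariant set synthesis with noisy measurements [11].

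The closest work is that of van Wijk, Molnar, Coogan, Majji, Ames and Burdick [12], who place an uncertainty envelope around the estimated backup flow. Their main result [12, Theorem 4] says that a locally Lipschitz controller satisfying certain affine constraints keeps the true state safe. As they note, these constraints may be infeasible, in which case they switch to a fallback. The later method [13] for parametric uncertainty has the same limitation. Envelopes can also remove a layer of the safe set whose thickness is proportional to the error bound $\delta$, beyond the layer lost to the initial uncertainty. Section 6 shows that this happens even with the tightest valid envelope.

We remove the infeasibility and this first-order loss for smooth systems, strictly invariant backup sets and small errors (Assumptions 1–3 and the threshold (9)).

- The new constraints are feasible at every estimate (Theorem 1) and keep the true state safe from every certified initial estimate (Theorem 2). They use no estimator dynamics or gains.
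- On compact sets satisfying a constraint qualification, the certified set misses only a volume $O(\delta^2)$ of a perfect-information benchmark. For a suitable shift, the benchmark contains the sets certified by both methods of [12] (Theorem 3 and Corollary 1).
- In one example, envelopes miss a volume of at least $\delta/10$, and every controller misses at least $\delta^2/25$ (Theorem 4).

The improvement concerns small errors. The results of [12] need only one derivative and impose no explicit threshold, and our constants are conservative.

Several ingredients are borrowed. Differentiating a predicted constraint at a fixed future instant follows [3]. The norm term in our constraints is adapted from [4, 5], and closed-form interpolation toward a backup input appears in [14]. The shift is in the spirit of extremal aiming [15]. The volume proof uses the principle that one-sided bounds on second differences yield integral error estimates, as in [16]. To our knowledge, the shifted backup controller, the pairwise tightening and the second-order volume bound are new.

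Section 2 reviews backup CBFs and envelopes, and Section 3 states the problem. Section 4 constructs the filter, and Section 5 bounds the lost volume. Section 6 gives the example, and Section 7 concludes.

## 2. Preliminaries

Gradients are row vectors. Norms are Euclidean or induced, except for the 1-norm $\|\cdot\|_1$. We write $[s]_+=\max\{s,0\}$, denote the closed unit ball by $\mathbb B$, and set $\mathcal S\ominus\epsilon\mathbb B=\{x:x+\epsilon\mathbb B\subseteq\mathcal S\}$. Volume means Lebesgue outer measure.

### 2.1. Backup Control Barrier Functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is a compact convex polytope. The safe set is $\mathcal C_{\rm S}=\{h\ge0\}$. A backup controller $k_{\rm b}:\mathbb R^n\to\mathcal U$ renders a backup set $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm S}$ forward invariant.

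Let $\phi_\tau$ be the flow of $F=f+gk_{\rm b}$, and put $h_\tau=h\circ\phi_\tau$. Fix a horizon $T>0$. The indices $\tau$ and $\sigma$ always range over $[0,T]$. With perfect state information, $k_{\rm b}$ renders the following set forward invariant [2]:
$$\mathcal C_{\rm BI}=\{x:\ h_\tau(x)\ge0\ \ \forall\tau,\quad h_{\rm b}(\phi_T(x))\ge0\}.\tag{2}$$

### 2.2. Uncertainty Envelopes

Suppose the initial state lies within $\epsilon$ of an estimate $\hat x$. With the smallest admissible tightening terms, the initial estimates certified in [12] form the set
$$\widehat{\mathcal C}_{\rm I}=\{\hat x:\ \phi_\tau(\hat x)+\hat\delta(\tau)\mathbb B\subseteq\mathcal C_{\rm S}\ \ \forall\tau,\quad \phi_T(\hat x)+\hat\delta(T)\mathbb B\subseteq\mathcal C_{\rm B}\}.\tag{3}$$
The envelope is *valid* if these balls contain the true trajectory for every admissible initial state and measurement noise. In the *open-loop method*, that trajectory is driven by $u(\tau)=k_{\rm b}(\phi_\tau(\hat x))$. In the *closed-loop method*, it is driven by $k_{\rm b}$ evaluated at the running estimate.

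## 3. Problem Formulation

### 3.1. System and Backup Pair

**Assumption 1 (Smoothness).** The maps $f,g,k_{\rm b},h,h_{\rm b}$ are $C^2$ on $\mathbb R^n$, with bounded first and second derivatives. The maps $f$ and $g$ are bounded, and $\inf_x(|h(x)|+\|\nabla h(x)\|)>0$.

**Assumption 2 (Strict Backup Pair).** There is $\beta\in(0,1]$ such that $h\ge\beta$ wherever $h_{\rm b}\ge-\beta$, and $\nabla h_{\rm b}F\ge\beta$ wherever $-\beta\le h_{\rm b}\le0$.

No strictness or spare control authority is assumed on the boundary of $\mathcal C_{\rm BI}$. The backup input may be saturated there.

**Remark 1 (Compact Safe Sets).** If $\mathcal C_{\rm S}$ is compact and the data are $C^2$, it suffices that $\nabla h\ne0$ where $h=0$, that $h>0$ on $\mathcal C_{\rm B}$, and that $\nabla h_{\rm b}F>0$ where $h_{\rm b}=0$. Outside a neighborhood of $\mathcal C_{\rm S}$, use a smooth cutoff to blend $f,g$ into $0$, blend $h,h_{\rm b}$ into $-1$, and blend $k_{\rm b}$ into a point of $\mathcal U$. Both assumptions then hold by compactness, and trajectories in $\mathcal C_{\rm S}$ are unchanged.

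### 3.2. Error-Bounded Estimates

**Assumption 3 (Estimation Error).** The estimate $\hat x(t)$ is measurable and satisfies
$$\|\hat x(t)-x(t)\|\le\delta(t)\quad\forall t\ge0,\qquad\|\hat x(0)-x(0)\|\le\epsilon\le\delta(0).\tag{4}$$
The bounds are known, and $\delta$ is positive, nonincreasing and locally Lipschitz.

A bounded error bound that is not monotone may be replaced by its supremum. The estimate is allowed to jump.

### 3.3. A Perfect-Information Benchmark

We compare against controllers that know the true state and may evaluate $k_{\rm b}$ at any nearby point.

**Definition 1 (Benchmark Set).** For $\gamma\ge0$, the set $\mathcal C^\gamma$ consists of the initial states for which there is a measurable signal $\zeta$ such that the solution of (1) with $u=k_{\rm b}(\zeta)$ satisfies
$$\|\zeta(\tau)-x(\tau)\|\le\gamma,\quad x(\tau)\in\mathcal C_{\rm S}\quad\forall\tau,\qquad x(T)\in\mathcal C_{\rm B}.$$

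These sets grow with $\gamma$, and $\mathcal C^0=\mathcal C_{\rm BI}$. An initial estimate guarantees $x(0)\in\mathcal C^\gamma$ exactly when it lies in $\mathcal C^\gamma\ominus\epsilon\mathbb B$.

**Problem Statement.** Find constraints on $u$, computed from $\hat x$ and $\delta$, that always have a solution in $\mathcal U$ and keep $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$. The certified initial estimates should cover as much of $\mathcal C^\gamma\ominus\epsilon\mathbb B$ as possible.

## 4. Method: Shifted Backup Control

Using $k_{\rm b}(\hat x)$ in place of $k_{\rm b}(x)$ can decrease a predicted constraint at a rate of order $\delta$. For a single constraint, we can instead evaluate $k_{\rm b}$ at the point of the error ball whose input helps that constraint most. The true state is one of the candidates, so the result is as good as $k_{\rm b}(x)$ up to $O(\delta^2)$.

Different constraints may require different shifts. We therefore remove the states at which two constraints with different normals are both nearly active, and prove that the remaining set can be kept invariant.

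### 4.1. Pairwise Tightening Terms

Assumptions 1 and 2 hold from now on. Fix a constant $\gamma\ge0$ and put $r=\delta+\gamma$. The choice $\gamma=0$ suffices to recover $\mathcal C_{\rm BI}$. With $Q=g\,Dk_{\rm b}$, define
$$A_\tau(x)=\int_0^\tau\big\|\nabla h_{\tau-s}(\phi_s(x))\,Q(\phi_s(x))\big\|\,ds.\tag{5}$$
The term $\gamma A_\tau$ will account for the benefit of displacing the argument of $k_{\rm b}$ by $\gamma$. Define the normalized constraints and normals
$$N_\tau=\sqrt{h_\tau^2+\|\nabla h_\tau\|^2},\qquad d_\tau=\frac{h_\tau+\gamma A_\tau}{N_\tau},\qquad\nu_\tau=\frac{\nabla h_\tau}{N_\tau}.\tag{6}$$
For the terminal constraint, put $d_{\rm b}=h_{\rm b}\circ\phi_T+\beta$ and $\nu_{\rm b}=\nabla d_{\rm b}$. All these quantities come from one backup trajectory and its sensitivity matrix, since $\nabla h_{\tau-s}(\phi_s(x))=\nabla h_\tau(x)D\phi_s(x)^{-1}$.

**Lemma 1 (Uniform Expansion).** There is $M\ge1$, independent of $\gamma$, such that $A_\tau/N_\tau\le M$ and, for all $\tau,x,y$,
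$$\|\nu_\tau(y)-\nu_\tau(x)\|\le M\|y-x\|,\tag{7}$$
$$|d_\tau(y)-d_\tau(x)-\nu_\tau(x)(y-x)|\le M\|y-x\|\big(|d_\tau(x)|+\|y-x\|+\gamma\big).\tag{8}$$

*Proof.* By the variational equations, $D\phi_\tau$, its inverse and $D^2\phi_\tau$ are uniformly bounded. Hence $N_\tau$ is bounded away from zero, and $j=(h_\tau,\nabla h_\tau)$ satisfies $\|Dj\|\le M_1N_\tau$ for some $M_1\ge1$.

Put $d^0=h_\tau/N_\tau$. Both $j/N_\tau=(d^0,\nu_\tau)$ and $\log N_\tau$ are $M_1$-Lipschitz, which gives (7). Moreover, $\nabla d^0=\nu_\tau-d^0\nabla\log N_\tau$. Integrating along the segment from $x$ to $y$ yields
$$|d^0(y)-d^0(x)-\nu_\tau(x)(y-x)|\le\|y-x\|\big(M_1|d^0(x)|+2M_1^2\|y-x\|\big).$$
The function $A_\tau/N_\tau$ is bounded by some $M_2$ and is $M_2$-Lipschitz, uniformly in $\tau$. Since $|d^0|\le|d_\tau|+\gamma M_2$, we may take $M=\max\{2M_1^2,(M_1+1)M_2\}$. ∎

Let $L=\sup\|DF\|$, $\bar g=\sup\|g\|$, $L_k=\sup\|Dk_{\rm b}\|$ and $\ell=\bar gL_k$. Enlarge $M$ so that it also bounds $\bar g$, $L_k$, $\|\nu_{\rm b}\|$, $\|\nabla h_T\|$ and the Lipschitz constants of $g$, $Dk_{\rm b}$ and $\nu_{\rm b}$. Then $\nu_\tau g$ and $\nu_{\rm b}g$ are $2M^2$-Lipschitz. Set
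$$a=16M^3,\qquad c=5L+13\ell+2,\qquad r^\star=\beta\,{\rm e}^{-cT}/a,\tag{9}$$
and let $\rho_\tau=2r\,{\rm e}^{c\tau}$ and $\rho_{\rm b}=2r$. For the rest of this section we assume $r\le r^\star$, which gives
$$ar\le1,\qquad Mr\le\tfrac1{16},\qquad4\rho_T\le\beta/(2M).\tag{10}$$

With $\theta_{\tau\sigma}=\|\nu_\tau-\nu_\sigma\|\le2$, define the pairwise barriers
$$W_{\tau\sigma}=d_\tau+d_\sigma-\rho_{\min\{\tau,\sigma\}}\,(\theta_{\tau\sigma}+ar).\tag{11}$$
The true state will be kept in
$$\mathcal D_r=\{x:\ W_{\tau\sigma}(x)>0\ \ \forall\tau,\sigma,\quad d_{\rm b}(x)>0\}.\tag{12}$$
Taking $\sigma=\tau$ shows that every $d_\tau$ is positive on $\mathcal D_r$. Since $A_0=0$, it follows that $\mathcal D_r\subseteq\mathcal C_{\rm S}$.

At the estimate we use the following margins, where $\underline d_\tau=d_\tau-Mr|d_\tau|$:
$$\mu_\tau=\min_\sigma\big\{\underline d_\tau+\underline d_\sigma-\rho_{\min\{\tau,\sigma\}}(\theta_{\tau\sigma}+2ar)\big\},\qquad\mu_{\rm b}=d_{\rm b}-2Mr.\tag{13}$$
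Let $\mathcal I=[0,T]\cup\{{\rm b}\}$ and $\mu=\min_{\iota\in\mathcal I}\mu_\iota$. The *certified set*, computed with $r=r(0)$, is
$$\widehat{\mathcal C}=\{\hat x:\mu(\hat x)\ge2\epsilon\}.$$

**Lemma 2 (Margins Bound the True Barriers).** If $\|x-\hat x\|\le\epsilon'\le\delta$, then $W_{\tau\sigma}(x)>\mu_\tau(\hat x)-2\epsilon'$ for all $\tau,\sigma$, and $d_{\rm b}(x)>\mu_{\rm b}(\hat x)-2\epsilon'$.

*Proof.* By (8), $d_\tau(x)\ge\underline d_\tau(\hat x)-\epsilon'-Mr^2$. By (7), $\theta_{\tau\sigma}(x)\le\theta_{\tau\sigma}(\hat x)+2Mr$. With $\rho=\rho_{\min\{\tau,\sigma\}}\ge2r$, the resulting remainders in (11) total at most $2Mr^2+2Mr\rho\le3Mr\rho<ar\rho$. This proves the first claim. The second follows from $d_{\rm b}(x)\ge d_{\rm b}(\hat x)-Mr$. ∎

### 4.2. Existence of Feasible Controllers

Average the normals of the most critical constraints at the estimate:
$$\lambda=\frac{\int_0^T\omega_\sigma\,\nu_\sigma(\hat x)\,d\sigma}{\int_0^T\omega_\sigma\,d\sigma},\qquad\omega_\sigma=\Big[r^2+\min_\tau d_\tau(\hat x)-d_\sigma(\hat x)\Big]_+.\tag{14}$$
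The *shifted backup controller* is
$$k_{\rm s}(\hat x,t)=k_{\rm b}(\xi),\qquad\xi=\hat x+\frac{r\,q^\top}{\max\{\|q\|,r\}},\qquad q=\lambda\,Q(\hat x).\tag{15}$$
Writing $\tilde u=u-k_{\rm s}(\hat x,t)$, we impose
$$\nu_\iota(\hat x)g(\hat x)\,\tilde u\ \ge\ 5M^2\rho_\iota\|\tilde u\|_1-\alpha\big([\mu_\iota(\hat x)-2\delta]_+\big)-r^2\qquad\forall\iota\in\mathcal I,\tag{16}$$
where $\alpha$ is any locally Lipschitz class-$\mathcal K$ function. A locally Lipschitz primary controller $k_{\rm p}(\hat x,t)\in\mathcal U$ is filtered by
$$k^\star(\hat x,t)=\arg\min_{u\in\mathcal U}\|u-k_{\rm p}(\hat x,t)\|^2\quad\text{s.t. (16)}.\tag{S-bCBF-QP}$$
The 1-norm can be expressed by linear inequalities. Thus, as in [12], this is a quadratic program with constraints indexed by the prediction time.

**Theorem 1 (Feasibility).** Under Assumptions 1–3, the (S-bCBF-QP) has a unique solution for every $\hat x\in\mathbb R^n$ and $t\ge0$, and this solution is continuous in $(\hat x,t)$. Moreover, with $u_{\rm p}=k_{\rm p}-k_{\rm s}$, the controller
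$$k=k_{\rm s}+\frac{u_{\rm p}}{\max\{1,\vartheta\}},\qquad\vartheta=\max_{\iota\in\mathcal I}\frac{5M^2\rho_\iota\|u_{\rm p}\|_1-\nu_\iota g\,u_{\rm p}}{\alpha([\mu_\iota-2\delta]_+)+r^2},\tag{17}$$
is locally Lipschitz, takes values in $\mathcal U$ and satisfies (16). It equals $k_{\rm p}$ whenever $k_{\rm p}$ satisfies (16).

*Proof.* The weight $\omega_\sigma$ is continuous in $\sigma$ and equals $r^2$ at a minimizer, so the denominator in (14) is positive. All terms in (13)–(17) are locally Lipschitz in $(\hat x,t)$, uniformly in the indices. Hence $k_{\rm s}$ and $k$ are locally Lipschitz. The input $k$ is a convex combination of $k_{\rm s}$ and $k_{\rm p}$, so it lies in $\mathcal U$. The other claims about $k$ hold because the terms of (16) containing $\tilde u$ are positively homogeneous.

The feasible set is compact and convex, and $k_{\rm s}$ satisfies (16) with slack at least $r^2$. The minimizer therefore exists and is unique.

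Now let $(\hat x_i,t_i)\to(\hat x,t)$, and let $\bar u$ be a limit point of the corresponding minimizers. It is feasible at $(\hat x,t)$. If $u$ is any feasible input there and $s\in(0,1]$, then $(1-s)u+sk_{\rm s}(\hat x,t)$ has slack at least $sr^2$, so it is feasible for all large $i$. Comparing costs and letting $s\to0$ shows that $\bar u$ is optimal. Uniqueness gives continuity. ∎

### 4.3. Output Feedback Safety-Critical Control

We first show that, inside $\mathcal D_r$, a constraint whose normal differs from $\lambda$ has a proportionate margin.

**Lemma 3 (Alignment of Critical Normals).** If $x\in\mathcal D_r$ and $\|x-\hat x\|\le\delta$, then $r\|\nu_\tau(\hat x)-\lambda\|\le4d_\tau(x)$ for every $\tau$.

*Proof.* Take $\sigma$ with $\omega_\sigma>0$, so that $d_\sigma(\hat x)\le d_\tau(\hat x)+r^2$. Expand both sides about $x$ using (8). With $d_\tau$, $d_\sigma$ and $\theta=\theta_{\tau\sigma}$ evaluated at $x$,
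$$(1-Mr)d_\sigma\le(1+Mr)d_\tau+r\theta+3Mr^2.$$
Since $Mr\le1/4$, this gives $d_\sigma\le\frac53d_\tau+\frac43r\theta+4Mr^2$. On the other hand, $W_{\tau\sigma}(x)>0$ gives $d_\tau+d_\sigma\ge2r\theta+2ar^2$. Combining the two,
$$r\theta\le4d_\tau+(6M-3a)r^2\le4d_\tau-2Mr^2.$$
By (7), $r\|\nu_\tau(\hat x)-\nu_\sigma(\hat x)\|\le4d_\tau(x)$. Averaging over $\sigma$ with the weights (14) completes the proof. ∎

One shift therefore serves all constraints at once. Each loses margin at a rate proportional to its own margin, up to a second-order term.

**Lemma 4 (Cancellation of the First-Order Error).** Let $x\in\mathcal D_r$, $\|x-\hat x\|\le\delta$ and $w_0=k_{\rm s}(\hat x,t)-k_{\rm b}(x)$. Then $\|w_0\|\le2L_kr$ and, for every $\tau$,
$$\nu_\tau(x)g(x)w_0-\gamma\|\nu_\tau(x)Q(x)\|\ \ge\ -12\ell\,d_\tau(x)-9M^3r^2.\tag{18}$$

*Proof.* The first claim follows from $\|\xi-x\|\le2r$. Put $p=\lambda g(\hat x)$ and $E=\|\nu_\tau(x)g(x)-p\|$. Then $\|p\|\le M$ and $E\le\bar g\|\nu_\tau(\hat x)-\lambda\|+2M^2r$. Lemma 3 gives
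$$L_krE\le4\ell\,d_\tau(x)+2M^3r^2.$$
From (15), $q(\xi-\hat x)\ge r\|q\|-r^2/4$. Expand $k_{\rm b}(\xi)$ and $k_{\rm b}(x)$ about $\hat x$. Each remainder is at most $Mr^2/2$, so
$$pw_0\ge q(\xi-\hat x)-q(x-\hat x)-M^2r^2\ge\gamma\|q\|-r^2/4-M^2r^2.$$
We also have
$$\nu_\tau(x)g(x)w_0\ge pw_0-2L_krE,\qquad\|\nu_\tau(x)Q(x)\|\le\|q\|+L_kE+M^2r.$$
Since $\gamma\le r$, the left side of (18) is at least $-3L_krE-(2M^2+\frac14)r^2$. This implies (18). ∎

Next we differentiate a pairwise barrier while holding its two predicted instants fixed in global time.

**Lemma 5 (Rate of a Pairwise Barrier).** Suppose $x(\cdot)$ is differentiable at $t$, with $\dot x=F(x)+g(x)w$ at $x=x(t)\in\mathcal D_r$. Let $\tau,\sigma<T$ and put
$$\rho=\rho_{\min\{\tau,\sigma\}},\qquad\Sigma=d_\tau(x)+d_\sigma(x),\qquad P=\rho\,(\theta_{\tau\sigma}(x)+ar).$$
With $r$ held fixed, $W_{\tau+\eta,\sigma+\eta}(x(t-\eta))\le W_{\tau\sigma}(x)-\eta R+o(\eta)$ as $\eta\downarrow0$, where
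$$R=\sum_{\iota=\tau,\sigma}\big(\nu_\iota gw-\gamma\|\nu_\iota Q\|\big)-L\Sigma-M\bar g(\Sigma+3\rho)\|w\|+(c-4L)P\tag{19}$$
is evaluated at $x$.

*Proof.* Put $x_\eta=x(t-\eta)$, $z=\phi_\eta(x_\eta)$ and $J=DF(x)$. Then $z=x-\eta gw+o(\eta)$. Functions written without an argument are evaluated at $x$. The flow property gives
$$\begin{aligned}
h_{\tau+\eta}(x_\eta)&=h_\tau(z),\\
\nabla h_{\tau+\eta}(x_\eta)&=\nabla h_\tau(z)(I+\eta J)+o(\eta),\\
A_{\tau+\eta}(x_\eta)&=A_\tau(z)+\eta\|\nabla h_\tau Q\|+o(\eta).
\end{aligned}$$
Hence $N_{\tau+\eta}(x_\eta)=N_\tau(z)(1+\eta\,\nu_\tau J\nu_\tau^\top)+o(\eta)$. Dividing, and applying (8) to $d_\tau(z)$, we obtain
$$d_{\tau+\eta}(x_\eta)\le d_\tau+\eta\big[-\nu_\tau gw+\gamma\|\nu_\tau Q\|+Ld_\tau+M\bar g(d_\tau+\gamma)\|w\|\big]+o(\eta).$$
Similarly, $\nu_{\tau+\eta}(x_\eta)=\nu_\tau(z)+\eta\Psi(\nu_\tau)+o(\eta)$, where $\Psi(\nu)=\nu J-(\nu J\nu^\top)\nu$. The same formulas hold for $\sigma$. The map $\Psi$ is $4L$-Lipschitz on the unit ball. Together with (7), this gives
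$$\theta_{\tau+\eta,\sigma+\eta}(x_\eta)\ge\theta_{\tau\sigma}-\eta\big(4L\theta_{\tau\sigma}+2M\bar g\|w\|\big)+o(\eta).$$
Finally, increasing both indices by $\eta$ multiplies $\rho$ by ${\rm e}^{c\eta}$. Substitute these expressions in (11), and use $\rho\theta_{\tau\sigma}\le P$ and $2\gamma\le\rho$. ∎

We can now state the safety result.

**Theorem 2 (Safety of the True State).** Let Assumptions 1–3 hold, with $\delta(0)+\gamma\le r^\star$. Let $u(t)\in\mathcal U$ be measurable and satisfy (16) for almost every $t$. Then
$$x(0)\in\mathcal D_{r(0)}\ \Longrightarrow\ x(t)\in\mathcal D_{r(t)}\subseteq\mathcal C_{\rm S}\quad\forall t\ge0.$$
In particular, the true state is safe whenever $\hat x(0)\in\widehat{\mathcal C}$.

*Proof.* The last claim follows from the first by Lemma 2.

Let $V(t)=\min_{\tau,\sigma}W_{\tau\sigma}(x(t))$, computed with $r(t)$. Both $V$ and $d_{\rm b}(x(t))$ are locally Lipschitz and initially positive. Suppose that $t_1$ is the first time at which either vanishes. We show that the vanishing function increases just before $t_1$, which is a contradiction. Write $w=u-k_{\rm b}(x)=\tilde u+w_0$.

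*Case 1: $d_{\rm b}(x(t_1))=0$.* Just before $t_1$ we have $0<d_{\rm b}\le\beta$, so $\nu_{\rm b}F=(\nabla h_{\rm b}F)\circ\phi_T\ge\beta$. By (16), Lemma 2 and the Lipschitz bound on $\nu_{\rm b}g$,
$$\nu_{\rm b}(x)g(x)\tilde u\ge-\alpha(d_{\rm b}(x))-r^2.$$
Also $|\nu_{\rm b}gw_0|\le2M^3r$. Thus, almost everywhere,
$$\dot d_{\rm b}\ge\beta-3M^3r-\alpha(d_{\rm b})\ge\beta/2-\alpha(d_{\rm b}).$$
This is positive near $t_1$.

*Case 2: $V(t_1)=0$.* Just before $t_1$ we have $0<V<2r$. For almost every such $t$, the functions $x$ and $V$ are differentiable and (1) and (16) hold. Fix such a time and a minimizing pair $(\tau,\sigma)$.

Neither index equals $T$. Indeed, $d_{\rm b}>0$ implies $h_T\ge\beta$, so $d_T\ge\beta/(\beta+M)\ge4\rho_T$ by (10). A pair containing $T$ therefore has $W\ge4\rho_T-3\rho_T\ge2r$.

Since $r$ is nonincreasing in time and $W$ is decreasing in $r$, we have $V(t-\eta)\le W_{\tau+\eta,\sigma+\eta}(x(t-\eta))$, with the right side computed at $r(t)$. Lemma 5 gives $\dot V\ge R$. In its notation, $P\le3\rho$ and $\Sigma=V+P\le4\rho$.

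Split (19) using $\|w\|\le\|\tilde u\|+\|w_0\|$. The terms containing $\tilde u$ total at least
$$\sum_{\iota=\tau,\sigma}\nu_\iota(\hat x)g(\hat x)\tilde u-(4M^2r+7M^2\rho)\|\tilde u\|\ \ge\ -2\alpha(V)-2r^2.$$
Here we used (16), the bound $4r+7\rho\le5(\rho_\tau+\rho_\sigma)$, and Lemma 2, which gives $\mu_\iota(\hat x)-2\delta<V$ for both indices.

By Lemma 4, the terms containing $w_0$ or $\gamma$ total at least
$$-12\ell\Sigma-18M^3r^2-2M\ell r(\Sigma+3\rho)\ \ge\ -13\ell\Sigma-18M^3r^2-6M^3r\rho.$$
Since $2r\le\rho$, we have $2r^2+18M^3r^2+6M^3r\rho\le ar\rho\le P$. Therefore
$$\dot V\ge(c-4L-1)P-(L+13\ell)(V+P)-2\alpha(V)\ge P-cV-2\alpha(V).$$
Because $P\ge2a\,r(t_1)^2>0$, this is positive near $t_1$. ∎

**Remark 2 (No Switching).** The estimate may leave the certified set during operation. The constraints remain feasible there by Theorem 1, and Theorem 2 continues to apply. No fallback logic is needed.

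## 5. Size of the Certified Set

The tightening (11) is of first order only when two nearly active normals differ. To show that this affects little volume, we use the Mangasarian–Fromovitz constraint qualification.

**Definition 2 (Regular Compact Set).** A compact set $\mathcal X\subset\mathbb R^n$ is *regular* if, for each $x\in\mathcal X\cap\mathcal C_{\rm BI}$, some vector $e$ satisfies $\nabla h_\tau(x)e>0$ for all $\tau$ with $h_\tau(x)=0$.

The condition is automatic at points whose backup trajectory touches $\partial\mathcal C_{\rm S}$ at most once. It also permits corners and infinitely many contact times.

**Theorem 3 (Second-Order Volume Loss).** Let Assumptions 1 and 2 hold, and let $\mathcal X$ be regular. There are $C>0$ and $r_1\in(0,r^\star]$ with the following property. For all $\gamma\ge0$, $\delta>0$ and $0\le\epsilon\le\delta$ with $r=\delta+\gamma\le r_1$, the set
$$\mathcal L=\{x\in\mathcal X\cap(\mathcal C^\gamma\ominus\epsilon\mathbb B):\ \mu(x)<2\epsilon+r^2\}$$
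has volume at most $Cr^2$. In particular, with $\delta=\delta(0)$,
$$\operatorname{vol}\Big(\big(\mathcal X\cap(\mathcal C^\gamma\ominus\epsilon\mathbb B)\big)\setminus\widehat{\mathcal C}\Big)\le C(\delta+\gamma)^2.\tag{20}$$

*Proof.* Throughout, $r$ is sufficiently small, and $C$ denotes constants independent of $\gamma,\delta,\epsilon$. We use the following consequence of (6), Lemma 1 and the boundedness of $\nabla h_\tau$:
$$|d_\tau(x)|=O(r)\ \Longrightarrow\ |h_\tau(x)|=O(r)\ \text{ and }\ \|\nu_\tau(x)\|=1-O(r^2).\tag{21}$$

*Step 1: Necessary conditions for the benchmark.* Let $x_0\in\mathcal C^\gamma$, with $x(\cdot)$ and $\zeta$ as in Definition 1. Grönwall's inequality gives $\|x(s)-\phi_s(x_0)\|\le C\gamma$ on $[0,T]$. Since $\partial_\tau h_\tau=\nabla h_\tau F$, for almost every $s\le\tau$,
$$\begin{aligned}
\tfrac d{ds}h_{\tau-s}(x(s))&=\nabla h_{\tau-s}(x(s))\,g(x(s))\big(k_{\rm b}(\zeta(s))-k_{\rm b}(x(s))\big)\\
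&\le\gamma\big\|\nabla h_{\tau-s}(\phi_s(x_0))\,Q(\phi_s(x_0))\big\|+C\gamma^2.
\end{aligned}$$
Integration gives $0\le h(x(\tau))\le h_\tau(x_0)+\gamma A_\tau(x_0)+C\gamma^2$. Hence, on $\mathcal C^\gamma$,
$$d_\tau\ge-Cr^2,\qquad h_\tau\ge-Cr,\qquad h_{\rm b}\circ\phi_T\ge-Cr.\tag{22}$$

Put $H=\min_\tau d_\tau-\epsilon$, and let $x\in\mathcal C^\gamma\ominus\epsilon\mathbb B$. If $d_\tau(x)\le r$, apply (22) at $x-\epsilon\nu_\tau(x)^\top$. Then (8) and (21) give $d_\tau(x)\ge\epsilon-Cr^2$. This inequality is trivial if $d_\tau(x)>r$. Thus
$$H(x)\ge-Cr^2\qquad\text{on }\mathcal C^\gamma\ominus\epsilon\mathbb B.\tag{23}$$

*Step 2: Each lost point has a critical pair.* Let $x\in\mathcal L$. By (22), $\mu_{\rm b}(x)\ge\beta-Cr>2\epsilon+r^2$. So some pair $(\tau,\sigma)$, with $\theta=\theta_{\tau\sigma}(x)$, satisfies
$$\underline d_\tau+\underline d_\sigma-2\epsilon\le Cr(\theta+r).$$
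Together with (23), this forces $|d_\tau|,|d_\sigma|\le Cr$, so $\underline d_\iota=d_\iota+O(r^2)$ for both indices. Using (23) again, we find a fixed constant $C_1>0$ such that
$$|d_\iota(x)-\epsilon|\le C_1r(\theta+r),\qquad\iota=\tau,\sigma.\tag{24}$$

*Step 3: Local graphs.* By (21), (22) and (24), points of $\mathcal L$ can accumulate as $r\to0$ only in the compact set
$$Z=\{x\in\mathcal X\cap\mathcal C_{\rm BI}:\min_\tau h_\tau(x)=0\}.$$
By a finite covering, it suffices to bound the volume of $\mathcal L$ in a fixed neighborhood of each point of $Z$. Take that point as the origin. Choose orthonormal coordinates $x=(x',x_n)$, with basis $e_1,\dots,e_n$, such that $e_n$ is the direction in Definition 2.

By compactness of $[0,T]$, there are $\kappa>0$ and an open ball $B_0$ about the origin such that
$$x\in B_0,\quad|h_\tau(x)|/N_\tau(x)\le\kappa\ \Longrightarrow\ \nu_\tau(x)e_n\ge2\kappa.\tag{25}$$
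Shrink $B_0$ and $r_1$ so that $M(|\min_\tau d_\tau|+r)\le\kappa$ on $B_0$. Then (25) applies to every minimizing index, and (8) gives $H(x-se_n)\le H(x)-\kappa s+Ms^2$ for $s>0$. The function $H$ is Lipschitz, uniformly in the parameters. It therefore increases at rate at least $\kappa$ along vertical lines in $B_0$.

Since $|H(0)|\le Cr$, the zero set of $H$ over a fixed small cube is the graph of a uniformly Lipschitz function $\chi$. For points $z\in B_0$ over this cube,
$$-[-H(z)]_+/\kappa\ \le\ z_n-\chi(z')\ \le\ [H(z)]_+/\kappa.\tag{26}$$
Choose a smaller cube $Y$ and a fixed compact box $B_1=Y\times[-s_1,s_1]\subset B_0$, centered at the origin, that contains the graph over $Y$. For small $r$, (26) applies at all points within $O(r)$ of $B_1$.

*Step 4: Second differences bound the lost depth.* Set $K=2C_1\sqrt n/\kappa$. For $i<n$, define
$$\Delta_i(x')=\chi(x'+Kre_i)+\chi(x'-Kre_i)-2\chi(x').$$
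Let $x\in B_1$ and $(\tau,\sigma)$ satisfy (24). Then (25) applies to both indices. Write $\nu_\iota(x)$ as a positive multiple of $(-\pi_\iota,1)$, where $\|\pi_\iota\|\le1/(2\kappa)$.

For $y'=\pm Kre_i$, the point $z=x+(y',\pi_\iota y')$ satisfies $\nu_\iota(x)(z-x)=0$. By (8) and (24), $H(z)\le C_1r\theta+Cr^2$. By (26),
$$\chi(x'+y')\ge x_n+\pi_\iota y'-C_1r\theta/\kappa-Cr^2.$$
For each sign of $y'$, choose the index with the larger $\pi_\iota y'$. Adding the two inequalities gives
$$\Delta_i(x')\ge2\big(x_n-\chi(x')\big)+Kr\,|(\pi_\tau-\pi_\sigma)e_i|-2C_1r\theta/\kappa-Cr^2.\tag{27}$$

We apply (27) in two ways. First take $x$ on the graph, with $\tau=\sigma$ a minimizing index. Then (24) holds, and (27) gives $\Delta_i\ge-Cr^2$ on $Y$ for every $i$.

Next take $x\in\mathcal L\cap B_1$, with its pair from Step 2. The map $\pi\mapsto(-\pi,1)/\sqrt{1+\|\pi\|^2}$ is 1-Lipschitz. By (21), some $i$ therefore satisfies
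$$\theta\le\sqrt n\,|(\pi_\tau-\pi_\sigma)e_i|+Cr^2.$$
For this $i$, the choice of $K$ turns (27) into $2(x_n-\chi(x'))\le\Delta_i(x')+Cr^2$. Combining this with the lower bound on the other $\Delta_i$, and with (23) and (26), we get
$$-Cr^2\le x_n-\chi(x')\le\tfrac12\sum_{i<n}\Delta_i(x')+Cr^2\qquad\text{on }\mathcal L\cap B_1.\tag{28}$$
We may enlarge $C$ so that the right side is nonnegative on all of $Y$. If $n=1$, then $\theta=O(r^2)$ by (21) and (25), and (28) follows directly from (23), (24) and (26), with an empty sum.

*Step 5: Integration.* Restrict $\chi$ to a line parallel to $e_i$. On this line, $\Delta_i$ is the derivative of
$$s\mapsto\int_s^{s+Kr}\big(\chi(s')-\chi(s'-Kr)\big)\,ds'.$$
This function is $O(r^2)$ because $\chi$ is uniformly Lipschitz. Hence $\int_Y\Delta_i\le Cr^2$. Integrating (28) over $Y$ proves the theorem. ∎

Choosing $\gamma$ proportional to $\delta$ makes the benchmark contain both envelope methods.

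**Corollary 1 (Comparison with Envelopes).** Let Assumptions 1–3 hold, let $\mathcal X$ be regular, and write $\delta=\delta(0)$. Let $L_{\rm o}$ be a Lipschitz constant of $f+gu$, uniform over $u\in\mathcal U$, and take $\gamma={\rm e}^{L_{\rm o}T}\delta$. There is $C>0$ such that, for all sufficiently small $\delta$ and every valid envelope of either method,
$$\operatorname{vol}\Big(\big(\mathcal X\cap\big[(\mathcal C_{\rm BI}\ominus\epsilon\mathbb B)\cup\widehat{\mathcal C}_{\rm I}\big]\big)\setminus\widehat{\mathcal C}\Big)\le C\delta^2.$$

*Proof.* Let $\hat x\in\widehat{\mathcal C}_{\rm I}$ and $\|x(0)-\hat x\|\le\epsilon$. By validity, the true trajectory of the chosen method stays in $\mathcal C_{\rm S}$ and ends in $\mathcal C_{\rm B}$. Its input has the form $k_{\rm b}(\zeta)$.

In the open-loop method, $\zeta(\tau)=\phi_\tau(\hat x)$, and Grönwall's inequality gives $\|\zeta-x\|\le{\rm e}^{L_{\rm o}T}\epsilon\le\gamma$. In the closed-loop method, $\zeta$ is the running estimate, and $\|\zeta-x\|\le\delta\le\gamma$. Thus $\widehat{\mathcal C}_{\rm I}\subseteq\mathcal C^\gamma\ominus\epsilon\mathbb B$. Since also $\mathcal C_{\rm BI}\subseteq\mathcal C^\gamma$, Theorem 3 applies. ∎

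**Remark 3 (Where the Filter Is Inactive).** Let $\delta$ be constant, and choose $\alpha$ with $\alpha(r^2)\ge2M^2\max_{u,u'\in\mathcal U}\|u-u'\|_1$. We have $\|\nu_\iota g\|\le M^2$ and $5\rho_\iota\le1$, so every $u\in\mathcal U$ satisfies (16) wherever $\mu\ge2\delta+r^2$. Under the hypotheses of Theorem 3, the filter then leaves every primary input unchanged on $\mathcal X\cap(\mathcal C^\gamma\ominus\delta\mathbb B)$, except on a set of volume $O(r^2)$.

## 6. Analytical Example

We now show that envelopes can lose volume of first order, and that the exponent in (20) cannot be improved.

**Case Study 1 (Passing Two Gates).** Choose three smooth functions:

- $\psi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
- $S:\mathbb R\to[-1,1]$ is odd and nondecreasing, equals the identity on $[-\frac12,\frac12]$, and is constant on $[1,\infty)$.
- $G:\mathbb R\to[-1,1]$ is supported in $[3,6]$, with $G(4)=1$ and $G(5)=-1$.

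Consider the system
$$\dot x_1=1,\qquad\dot x_2=\psi(x_1-2)\,u,\qquad\dot x_3=1-\psi(x_1-6)\,\psi(x_3-1),\qquad|u|\le1,\tag{29}$$
with
$$h=x_3+G(x_1)S(x_2),\qquad h_{\rm b}=x_3-3,\qquad k_{\rm b}=-S(x_2),\qquad T=11.$$
The system can steer only before $x_1=3$. It then passes gates at $x_1=4$ and $x_1=5$. The measurement is $y=x+v$ with $\|v\|\le\delta$, and the initial error bound is $\epsilon=\delta$.

Assumptions 1 and 2 hold with $\beta=1$. The first two coordinates evolve independently of $x_3$, so the scalar variational equation gives $\partial h_\tau/\partial x_3>0$. Every compact set is therefore regular.

**Theorem 4 (Lower Bounds).** For (29) and $0<\delta\le1/10$, the set $[-1,1]^3\cap(\mathcal C_{\rm BI}\ominus\delta\mathbb B)$ contains:

1. A set $\Omega_1$ of volume $\delta/10$ that is disjoint from $\widehat{\mathcal C}_{\rm I}$. This holds for every valid open-loop envelope, and for every valid closed-loop envelope of an observer $\dot{\hat x}=f(\hat x)+g(\hat x)u+\mathbf L(t)(y-\hat x)$.
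2. A set $\Omega_2$ of volume $\delta^2/25$ such that, from any initial estimate in $\Omega_2$, no deterministic causal output feedback controller guarantees safety.

*Proof.* Consider initial states with $|x_1|\le1$, $|x_2|\le\frac12$ and $|x_3|\le1$. Under the backup controller, the magnitude of the second coordinate at both gates is
$$\Lambda(x)=|x_2|\exp\Big(-\int_{x_1}^3\psi(s-2)\,ds\Big)\le{\rm e}^{-1}|x_2|.$$
The third coordinate is constant until $x_1=6$ and nondecreasing afterwards. If it starts nonnegative, it reaches $3$ by time $11$. In this box, $\mathcal C_{\rm BI}$ is therefore given by $x_3\ge\Lambda(x)$.

The function $\Lambda$ is $\frac12$-Lipschitz in the box. Hence an estimate with $|\hat x_1|\le\frac12$, $|\hat x_2|\le\frac14$ and $\Lambda(\hat x)+\frac{\sqrt5}2\delta\le\hat x_3\le\frac12$ belongs to $\mathcal C_{\rm BI}\ominus\delta\mathbb B$. Since $\sqrt5/2<1.15$, this includes the sets
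$$\begin{aligned}
\Omega_1&=\{|\hat x_1|\le\tfrac12,\ \ |\hat x_2|\le\tfrac14,\ \ 1.2\,\delta\le\hat x_3-\Lambda(\hat x)\le1.4\,\delta\},\\
\Omega_2&=\{|\hat x_1|\le\tfrac12,\ \ |\hat x_2|\le\tfrac\delta{10},\ \ 1.2\,\delta\le\hat x_3\le1.4\,\delta\},
\end{aligned}$$
which have the stated volumes.

Fix $\hat x$ in either set, and let $e^\pm=\frac\delta{\sqrt2}(0,\mp1,-1)^\top$. For any input, let $z(t)$ solve (29) from $\hat x$. Until $z_1=6$, the solutions from $\hat x+e^\pm$ are $x^\pm=z+e^\pm$. With the admissible noises $v=-e^\pm$, both produce the measurement $y=z$. A causal controller therefore applies the same input to both.

Let $z_2^\ast$ be the common value of $z_2$ at the two gates. If $z_2^\ast\le0$, evaluate $h(x^+)$ at the first gate. Otherwise, evaluate $h(x^-)$ at the second. In both cases the value is
$$\hat x_3-\delta/\sqrt2-S\big(|z_2^\ast|+\delta/\sqrt2\big).\tag{30}$$
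This is at most $\hat x_3-\sqrt2\,\delta$, which is negative on $\Omega_2$. The second claim follows.

In the open-loop method, $z(t)=\phi_t(\hat x)$. The same is true in the closed-loop method, because $y=z$ makes the observer's correction vanish. Then $|z_2^\ast|=\Lambda(\hat x)$, and (30) equals $\hat x_3-\Lambda(\hat x)-\sqrt2\,\delta$, which is negative on $\Omega_1$. A valid envelope contains this unsafe trajectory, so $\hat x\notin\widehat{\mathcal C}_{\rm I}$. ∎

For comparison, apply the shifted filter with $\gamma=0$ and with $\hat x(t)=y(t)$ for $t>0$. For small $\delta$, Theorems 2 and 3 show that it certifies all but a fraction $O(\delta)$ of $\Omega_1$, where the envelopes certify nothing. By the second part of Theorem 4, its remaining loss has the optimal order.

## 7. Conclusion

This paper constructed an output feedback safety filter from a shifted backup controller and pairwise tightening terms. For smooth systems with a strict backup pair and sufficiently small estimation error, the filter is always feasible under input bounds and keeps the true state safe from a computable set of initial estimates. On regular compact sets, and for a suitable shift, it loses only second-order volume relative to both the perfect-information design, eroded by the initial uncertainty, and the envelope methods of [12]. This order is optimal in general. The guarantees use the full continuum of prediction times and conservative constants, so discretized constraints and larger errors remain open.
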